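\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,empheq,amssymb,amsthm,enumerate}

\def\bbR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\newcommand{\ti}{\mathrm{i}}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Complex Eigenvalues in Linear Constrained Rayleigh Quotient Optimization:
Location and Inverse Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a Rayleigh quotient under linear constraints, or solving a trust-region
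subproblem, leads to the quadratic eigenvalue problem (QEP)
$$
(H-\lambda I)^2w=gg^{\T}w,
$$
where $H$ is a real symmetric matrix and $g$ is a real vector. The leftmost eigenvalue is real
and yields the minimizer. We ask what the rest of the spectrum can be.
We first prove that every non-real eigenvalue sees the two neighboring real roots of the secular
equation at an angle of at least $150^\circ$. The bound is attained, and we find the
best bound for each multiplicity. We also prove that the squares of the imaginary
parts of all eigenvalues sum to at most $\|g\|^2$, whatever the size of $H$.
Then we solve the inverse problem for spectra with two real eigenvalues.
Such a spectrum exists if and only if a convex moment problem, called MOMopt, is feasible, and the
unique maximizer of MOMopt gives $H$ and $g$. A consequence is a deflation property of every
QEP of this form: any two real roots of the secular equation, together with any of the conjugate
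pairs between them, make up the entire spectrum of another such QEP.
Finally, a general spectrum splits into blocks with two real eigenvalues each, and we
determine which lists of blocks occur, up to translations of the blocks.
\end{abstract}

\tableofcontents

\section{Introduction}

Our starting point is the linear constrained Rayleigh quotient optimization problem
\begin{subequations}\label{eq:CRQopt}
\begin{empheq}[left={\mbox{CRQopt:}\quad}\empheqlbrace]{alignat=2}
\min ~ & v^{\T}Av,\\
\text{s.t.}~ & v^{\T}v=1,\quad C^{\T}v=c,
\end{empheq}
\end{subequations}
with a real symmetric $A$. Let $n_0$ be the minimum norm solution of $C^{\T}v=c$, suppose
$\|n_0\|<1$, and let the columns of $S_1$ be an orthonormal basis of the null space of $C^{\T}$. Put
$$
H=S_1^{\T}AS_1\in\bbR^{n\times n},\qquad g=S_1^{\T}An_0\big/\sqrt{1-\|n_0\|^2}.
$$
We assume $g\ne0$. The Lagrange multipliers of the norm constraint are eigenvalues of
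\begin{equation}\label{eq:QEP}
\mbox{QEP:}\qquad Q(\lambda)w=0,\qquad Q(\lambda):=(H-\lambda I)^2-gg^{\T}.
\end{equation}
Zhou, Bai and Li \cite[Theorem 2.7]{zbl} prove that the leftmost of its $2n$ eigenvalues is real.
This property shapes their Lanczos algorithm. They observe that the Rayleigh--Ritz projection
of QEP~\eqref{eq:QEP} can lose it, and they discard a term so that the reduced problem is again of the
form \eqref{eq:QEP}.

Thus the form \eqref{eq:QEP} restricts the spectrum, and it is natural to ask how much.
Up to an orthogonal change of basis, $(H,g)$ depends on $2n$ real parameters, and so does the monic
polynomial $\det Q$. This leads to the inverse problem
\begin{equation}\label{eq:IQEP}
\mbox{IQEP:}\qquad\mbox{given a real monic polynomial $\omega$, find $(H,g)$ with $\det Q=\omega$.}
\end{equation}
Every pair $(H,g)$ comes from some CRQopt: take
$A=\left[\begin{smallmatrix}H&g\\ g^{\T}&0\end{smallmatrix}\right]$, $C=e_{n+1}$ and $c=1/\sqrt2$.

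\paragraph{Related works.}
QEP~\eqref{eq:QEP} and its linearization go back to Forsythe and Golub \cite{fg} and to Gander,
Golub and von Matt \cite{ggm}. The position of the optimal multiplier at the end of the complex
spectrum was studied by Lampe and Voss \cite{lv}, by Adachi, Iwata, Nakatsukasa and Takeda
\cite{aint}, and in \cite{zbl}. The strongest results on non-real eigenvalues that we know of are
due to Rontsis, Goulart and Nakatsukasa \cite{rgn}. They exclude such eigenvalues from certain
vertical strips and count the eigenvalues on each side (Lemma~\ref{lm:strip} below).
They deduce that a nondegenerate local-nonglobal minimizer belongs to the second eigenvalue from the end.
These results restrict real parts only. We have not found IQEP in the literature.

The eigenvalues are essentially the critical points of a rational function
$z+\sum_iw_i/(z-\theta_i)$ with real $\theta_i$ and positive $w_i$. If complex $\theta_i$ and
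$w_i$ are allowed, any $2n$ distinct critical points can be prescribed \cite{gold,kns}.
Real critical points were treated by Eremenko and Gabrielov \cite{eg}. Their construction shows that
any $2n$ distinct real numbers form the spectrum of some QEP~\eqref{eq:QEP}, so the
difficulty of IQEP lies in the non-real eigenvalues.
With \emph{negative} $w_i$ the function is a finite Blaschke product of the half-plane. Then Heins'
theorem \cite{heins} says that the critical points in the half-plane are arbitrary and essentially
determine the function. That function solves an extremal problem of Nehari \cite{neh,kr}, and Semmler and Wegert \cite{sw}
relate it to a moment problem. For our sign of the $w_i$ both existence and uniqueness fail.
We take from \cite{neh,kr} the idea that an extremal function should have no critical points
other than the prescribed ones. Our proof of this property uses convex duality in place of
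the comparison of conformal metrics.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that an eigenvalue of multiplicity $m$ off the real axis lies in a circular lens
over the two neighboring real roots of the secular equation. The lens meets the axis at the angle
$\arcsin\frac1{m+1}$, which is $30^\circ$ for $m=1$. All of its non-real points occur
(Theorems~\ref{thm:lens} and \ref{thm:sharp}).
\item We prove that $\sum_j(\im\lambda_j)^2\le\|g\|^2$ (Theorem~\ref{thm:sum}). The constant $1$
cannot be replaced by $0.878$.
\item We solve IQEP for polynomials with exactly two real zeros, both simple. The criterion is a
semidefinite feasibility test, and a solution is obtained by convex optimization
(Theorem~\ref{thm:main}). The deflation property follows (Corollary~\ref{cor:defl}).
\item We characterize the blocks of an arbitrary spectrum (Theorem~\ref{thm:blocks}).
We do not determine how close to each other given blocks may be placed.
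\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:theory} locates the eigenvalues, and Section~\ref{sec:inverse} treats IQEP.
Section~\ref{sec:ex} contains examples, Section~\ref{sec:app} applies the results to the
Lanczos algorithm, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
Eigenvalues and zeros are counted with algebraic multiplicity. The norm is Euclidean,
$\ti=\sqrt{-1}$, and $\delta_t$ is the unit mass at $t$. All measures are finite positive measures
on $\bbR$, and those named $\mu$ or $\nu$ have finite support.
We write $f[z_1,z_2]$ for the divided difference, which is $f'(z_1)$ if $z_1=z_2$.

\section{Theory}\label{sec:theory}

\subsection{Secular eigenvalues and blocks}

Let $\theta_1<\cdots<\theta_\ell$ be the eigenvalues of $H$ whose eigenspaces are not orthogonal to
$g$, and let $w_i>0$ be the squared norm of the projection of $g$ onto the $i$th of these spaces. Set
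\begin{equation}\label{eq:F}
\mu=\sum_{i=1}^\ell w_i\delta_{\theta_i},\quad
F_\mu(z)=\sum_{i=1}^\ell\frac{w_i}{(z-\theta_i)^2},\quad
p(z)=\prod_{i=1}^\ell(z-\theta_i),\quad W_\mu=p^2(1-F_\mu).
\end{equation}
We write $F$ when $\mu$ is clear, and put $F(\theta_i)=+\infty$. The polynomial $W_\mu$ is monic of
degree $2\ell$, and its zeros are the roots of the secular equation $F=1$. We call them the
\emph{secular eigenvalues}. Since
$$
\det Q(z)=\det(zI-H)^2\,(1-F(z))=W_\mu(z)\left[\det(zI-H)/p(z)\right]^2,
$$
the other $2(n-\ell)$ eigenvalues are real and come in equal pairs. Such pairs can be placed anywhere
by appending diagonal entries to $H$ and zeros to $g$. Every $\mu\neq0$ arises with $n=\ell$, from
$H=\diag(\theta_i)$ and $g=[\sqrt{w_i}\,]$. Hence it suffices to study $W_\mu$. We say that $\mu$
\emph{realizes} $\omega$ if $W_\mu=\omega$.

\begin{lemma}[cf.\ {\cite[Lemmas 4 and 5]{rgn}}]\label{lm:strip}
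Let $x\in\bbR$. If $F(x)\le1$, then no non-real eigenvalue has real part $x$. If $F(x)<1$, then
exactly $2\,\#\{i:\theta_i<x\}$ secular eigenvalues have real part less than $x$.
\end{lemma}

\begin{proof}
For $y\neq0$ we have $|F(x+\ti y)|\le\sum_iw_i/((x-\theta_i)^2+y^2)<F(x)$. This gives the first claim.
If $F(x)<1$, it also shows that no zero of $p^2(1-sF)$ meets the line $\re z=x$ as $s$ goes from $0$ to $1$.
\end{proof}

The function $F$ is strictly convex on every real interval free of poles, and it tends to $0$ at
infinity. So $\{t\in\bbR:F(t)>1\}$ is a union of intervals $(a_i,b_i)$ with
$a_1<b_1\le a_2<\cdots<b_J$. Their endpoints, listed with repetition, are the real secular
eigenvalues. By Lemma~\ref{lm:strip},
\begin{equation}\label{eq:blocks}
W_\mu=\omega_1\cdots\omega_J,\qquad
\omega_i(z)=(z-a_i)(z-b_i)\prod_{\lambda\notin\bbR,\ a_i<\re\lambda<b_i}(z-\lambda),
\end{equation}
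where $\lambda$ runs over the eigenvalues. We call $\omega_1,\dots,\omega_J$ the \emph{blocks} of $W_\mu$.

\subsection{The lens}

For $a<b$ and an integer $m\ge1$, define
\begin{equation}\label{eq:lens}
\cL_m(a,b)=\left\{x+\ti y:\ (x-a)(b-x)-y^2\ge\sqrt{m(m+2)}\,(b-a)\,|y|\right\}.
\end{equation}
For a non-real $\lambda=x+\ti y$, let $\pi-\phi$ be the angle at $\lambda$ of the triangle
$a,\lambda,b$. Then
$$
\cot\phi=\frac{(x-a)(b-x)-y^2}{(b-a)|y|},
$$
so $\lambda\in\cL_m(a,b)$ if and only if $\phi\le\arcsin\frac1{m+1}$. In particular,
$\cL_1(a,b)$ is the region from which $[a,b]$ is seen at an angle of at least $150^\circ$.

We will use the primitive of $1-F$,
$$
f(z)=z+\sum_{i=1}^\ell\frac{w_i}{z-\theta_i}.
$$
The next lemma is a standard property of generalized Nevanlinna functions with one negative
square (see \cite{sww}), a class that contains $-f$.

\begin{lemma}\label{lm:one}
If $\im\zeta<0$, then the monic polynomial $p\,(f-\zeta)$ has $\ell$ zeros in the open upper
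half-plane and one in the open lower half-plane.
\end{lemma}

\begin{proof}
The polynomial has no real zero, so the two counts do not depend on $\zeta$. As
$\zeta\to-\ti\infty$, the zeros are $\zeta+O(\zeta^{-1})$ and $\theta_i+w_i/\zeta+O(\zeta^{-2})$.
\end{proof}

\begin{theorem}[\bf Lens theorem]\label{thm:lens}
Let $\lambda$ be a non-real eigenvalue of {\rm QEP}~\eqref{eq:QEP} of multiplicity $m$. If
$a<\re\lambda<b$, $F(a)\le1$ and $F(b)\le1$, then $\lambda\in\cL_m(a,b)$.
In particular, all zeros of the block $\omega_i$ lie in $\cL_1(a_i,b_i)$.
\end{theorem}

\begin{proof}
We may assume $y=\im\lambda>0$. Put $\zeta=f(\lambda)$. Since
$\sum_iw_i|\lambda-\theta_i|^{-2}>\re F(\lambda)=1$,
$$
\im\zeta=y\Big(1-\sum_iw_i|\lambda-\theta_i|^{-2}\Big)<0 .
$$
Let $z_0,\dots,z_\ell$ be the zeros of $Z=p\,(f-\zeta)$. Exactly one of them, say $\beta$, is in
the lower half-plane, and $m+1$ of them equal $\lambda$. For real $t$ with $F(t)\le1$,
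\begin{equation}\label{eq:phase}
\sum_{j}\frac{\im z_j}{|t-z_j|^2}=\im\frac{Z'(t)}{Z(t)}
=\frac{(1-F(t))\im\zeta}{|f(t)-\zeta|^2}\le0,
\end{equation}
and therefore
\begin{equation}\label{eq:poisson}
\frac{(m+1)\,y}{|t-\lambda|^2}\le\frac{|\im\beta|}{|t-\beta|^2}.
\end{equation}
The sine of the angle at which a point $z$ sees a real segment $[s,t]$ is
$$
\sigma(s,t;z)=\frac{|s-t|\,|\im z|}{|s-z|\,|t-z|}.
$$
If \eqref{eq:poisson} holds at $s$ and at $t$, then the geometric mean of the two inequalities gives
\begin{equation}\label{eq:sine}
(m+1)\,\sigma(s,t;\lambda)\le\sigma(s,t;\beta)\le1 .
\end{equation}
Let $\phi_a$ and $\phi_b$ be the angles at $a$ and $b$ of the triangle $a,\lambda,b$. Both are acute.
Taking $s=a$ and $t\to\infty$ in \eqref{eq:sine} gives $\sin\phi_a\le1/2$, and likewise
$\sin\phi_b\le1/2$. Hence $\phi=\phi_a+\phi_b\le\pi/3$. Taking $s=a$ and $t=b$ now gives
$\phi\le\arcsin\frac1{m+1}$.
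\end{proof}

The lens cannot be made smaller. The next theorem also shows that the spectrum need not
determine the problem.

\begin{theorem}\label{thm:sharp}
Let $\lambda\in\cL_m(a,b)$ be non-real, and let
$\omega(z)=(z-a)(z-b)(z-\lambda)^m(z-\bar\lambda)^m$. Then $\omega$ is realized by exactly two
measures if $\lambda$ is in the interior of $\cL_m(a,b)$, and by exactly one if $\lambda$ is on the boundary.
\end{theorem}

\begin{proof}
Let $y=\im\lambda>0$, and suppose first that $\mu$ realizes $\omega$. Then $\ell=m+1$, so in the preceding proof
\begin{equation}\label{eq:Z}
Z(z)=(z-\lambda)^{m+1}(z-\beta).
\end{equation}
The point $\beta$ determines $\mu$, because on the real line $\im Z=-p\im\zeta$ and
$\re Z=p\,(f-\re\zeta)$. By \eqref{eq:phase}, equality holds in \eqref{eq:poisson} at $a$ and at $b$.
These two equations are equivalent to
\begin{equation}\label{eq:beta}
\frac{|a-\beta|}{|b-\beta|}=\frac{|a-\lambda|}{|b-\lambda|},\qquad
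\sigma(a,b;\beta)=(m+1)\,\sigma(a,b;\lambda).
\end{equation}
They fix the modulus of $(a-\beta)/(b-\beta)$ and the sine of its argument. So they have two
solutions with $\im\beta<0$ if $\lambda$ is an interior point, and one if it is a boundary point.

It remains to show that each solution $\beta$ comes from a measure. Define $Z$ by \eqref{eq:Z}, and put
$\kappa=|\im\beta|-(m+1)y$. By \eqref{eq:beta}, for real $t$,
\begin{equation}\label{eq:quad}
(m+1)y\,|t-\beta|^2-|\im\beta|\,|t-\lambda|^2=-\kappa\,(t-a)(t-b).
\end{equation}
If $\kappa\le0$, then \eqref{eq:poisson} holds on $[a,b]$, and \eqref{eq:sine} gives
$\sigma(a,t;\lambda)\le1/2$ there. This is false, because $\lambda$ sees $[a,t]$ at a right angle for some
$t\in(a,b)$. So $\kappa>0$.

Write $Z=U+\ti V$ with real polynomials $U$ and $V$. Then $V=\kappa z^{m+1}+\cdots$, and
\eqref{eq:quad} gives
$$
|Z(t)|^2\,\frac{d}{dt}\arg Z(t)=(V'U-U'V)(t)=-\kappa\,\omega(t).
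$$
Measure $\arg Z$ from its limit at $-\infty$, which is a multiple of $\pi$. It then tends to $m\pi$
at $+\infty$. Since it decreases outside $[a,b]$, it is negative at $a$ and exceeds $m\pi$ at $b$.
Thus $V$ has $m+1$ distinct zeros $\theta_i\in(a,b)$. With $p=V/\kappa$, we obtain
$$
\frac Up=z+\mathrm{const}+\sum_i\frac{w_i}{z-\theta_i},\qquad \Big(\frac Up\Big)'=\frac{\omega}{p^2}.
$$
Here $w_i>0$ because $\omega(\theta_i)<0$. The measure $\sum_iw_i\delta_{\theta_i}$ realizes
$\omega$, and its polynomial $p\,(f-f(\lambda))$ is $U+\ti V=Z$.
\end{proof}

\subsection{The imaginary parts}

Theorem~\ref{thm:lens} bounds the eigenvalues one at a time. The following bound involves all of them.

\begin{theorem}\label{thm:sum}
The eigenvalues $\lambda_1,\dots,\lambda_{2n}$ of {\rm QEP}~\eqref{eq:QEP} satisfy
$\sum_{j=1}^{2n}(\im\lambda_j)^2\le\|g\|^2$.
\end{theorem}

\begin{proof}
For any complex $\xi$, the integral $\int_{-R}^R\log(|x-\xi|/|x|)\,dx$ tends to $\pi|\im\xi|$ as $R\to\infty$.
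Applying this to the factors of $1-F=W_\mu/p^2$ gives Jensen's formula: for $y>0$,
$$
\int_\bbR\log|1-F(x+\ti y)|^2\,dx=4\pi\sum_j\max\{\im\lambda_j-y,0\}.
$$
Therefore
\begin{equation}\label{eq:jensen}
\int_0^\infty\Big(\int_\bbR\log|1-F(x+\ti y)|^2\,dx\Big)dy=\pi\sum_j(\im\lambda_j)^2 .
\end{equation}

We bound the integrand by a divergence. For $z=x+\ti y$ let $S=\sum_iw_i|z-\theta_i|^{-2}$. Then
\begin{equation}\label{eq:S}
|F|\le S,\qquad y\,\partial_xS=\im F,\qquad y\,\partial_yS=\re F-S .
\end{equation}
Define two continuously differentiable functions of $S$ by
$$
B=\begin{cases}S-3,&S\le2,\\[2pt] -\dfrac1{S-1},&S\ge2,\end{cases}\qquad
D=\begin{cases}S,&S\le2,\\[2pt] 2\log(S-1)+\dfrac S{S-1},&S\ge2,\end{cases}
$$
and let $K=B'>0$. In both ranges,
\begin{equation}\label{eq:BD}
D'+B=(S-2)K,\qquad D-SD'=K-1-\log K .
\end{equation}
Put $X=yB\im F$ and $Y=y\,(D+B\re F)$. By \eqref{eq:S}, \eqref{eq:BD} and the Cauchy--Riemann equations,
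\begin{align*}
\partial_xX+\partial_yY&=K|F|^2+(D'+B-SK)\re F+D-SD'\\
&=K|1-F|^2-1-\log K\ \ge\ \log|1-F|^2,
\end{align*}
where the last step is $s-1\ge\log s$ with $s=K|1-F|^2$. Let $E(y)=\int_\bbR Y\,dx$. Since $X\to0$ as
$|x|\to\infty$, uniformly in horizontal strips, the integral of $\log|1-F|^2$ over the strip
$0<y_1<y<y_2$ is at most $E(y_2)-E(y_1)$.

We have $\int yS\,dx=\pi\|g\|^2$, $\int F\,dx=0$ and $S\le\|g\|^2/y^2$. For large $y$ it follows that
$E(y)=\pi\|g\|^2+\int yS\re F\,dx$, which tends to $\pi\|g\|^2$. Also, for an absolute constant $c_0$,
$$
|Y|\le y\,(D+|B|S)\le c_0\,yS^{3/4}\le c_0\,y\sum_iw_i^{3/4}|z-\theta_i|^{-3/2},
$$
so $E(y)=O(\sqrt y)$ as $y\to0$. Hence the left side of \eqref{eq:jensen} is at most $\pi\|g\|^2$.
\end{proof}

\begin{remark}
The eigenvalues are those of $\left[\begin{smallmatrix}H&-gg^{\T}/s\\-sI&H\end{smallmatrix}\right]$
for any $s>0$. Schur's inequality bounds $\sum_j(\im\lambda_j)^2$ by the squared Frobenius norm of
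the skew-symmetric part of this matrix. With the best $s$, that bound is $(\sqrt n-1)\|g\|^2$.
Theorem~\ref{thm:sum} removes the dependence on $n$. \hfill$\Box$
\end{remark}

\section{Inverse problem}\label{sec:inverse}

A \emph{block polynomial} is a real monic polynomial with exactly two real zeros $a<b$, both simple.
We write it as
$$
\omega=h\psi,\qquad h(z)=(z-a)(z-b),\qquad \deg\omega=2k,
$$
so that $\psi>0$ on $\bbR$. The equation $W_\mu=\omega$ fixes the number of atoms of $\mu$ and is not
a convex condition. We relax it by allowing further eigenvalues.

\begin{definition}
A measure $\mu$ \emph{covers} $\omega$ if $F_\mu(a)\le1$, $F_\mu(b)\le1$, and $\psi$ divides $W_\mu$.
\end{definition}

We will maximize $\|g\|^2$ over the covering measures on $(a,b)$ and show that the further eigenvalues
disappear at the maximum.

\subsection{MOMopt}

Let $\cE$ be the space of functions $r=q/\omega$, where $q$ is a real polynomial of degree less
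than $2k$. Let $L(r)=\lim_{z\to\infty}zr(z)$, which is the coefficient of $z^{2k-1}$ in $q$. The function
\begin{equation}\label{eq:hr}
h^2r'=(q'\omega-q\omega')/\psi^2
\end{equation}
is continuous on $\bbR$. Its values at $a$ and $b$ are $-(b-a)^2\Res_ar$ and $-(b-a)^2\Res_br$.
Consider the moment problem
\begin{subequations}\label{eq:MOM}
\begin{empheq}[left={\mbox{MOMopt:}\quad}\empheqlbrace]{alignat=2}
\max ~ & \textstyle\int h^2\,d\rho,\\
\text{s.t.}~ & \textstyle\int h^2r'\,d\rho=-L(r)\quad\mbox{for all $r\in\cE$},\label{eq:MOM-1}\\
 & \mbox{$\rho$ is a positive measure on $[a,b]$}.
\end{empheq}
\end{subequations}
It has a linear objective and $2k$ linear constraints.

\begin{lemma}\label{lm:res}
Let $\nu$ have no atom at $a$ or $b$.
\begin{enumerate}[{\rm (a)}]
\item If $\nu$ covers $\omega$, then for all $r\in\cE$,
$$
L(r)+\int r'\,d\nu=(1-F_\nu(a))\Res_ar+(1-F_\nu(b))\Res_br .
$$
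\item Let $\nu$ be supported in $(a,b)$ and let $\rho_a,\rho_b\ge0$. Then
$\rho=h^{-2}\nu+\rho_a\delta_a+\rho_b\delta_b$ is feasible for {\rm MOMopt} if and only if $\nu$ covers
$\omega$, $1-F_\nu(a)=(b-a)^2\rho_a$ and $1-F_\nu(b)=(b-a)^2\rho_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The finite residues of $r(1-F_\nu)$ sum to $L(r)$, and the residue at an atom $\theta_i$ is $-w_ir'(\theta_i)$. Hence
$$
L(r)+\int r'\,d\nu=\sum_{\omega(z)=0}\Res_z\,r(1-F_\nu),
$$
the sum being over distinct zeros. This gives (a). It also shows that \eqref{eq:MOM-1} holds if and only if
the right side equals $(b-a)^2(\rho_a\Res_ar+\rho_b\Res_br)$ for all $r\in\cE$. By linearity we may
allow complex $q$. The principal parts of $r$ at the zeros of $\omega$ are then arbitrary, up to the
orders of those zeros, and (b) follows.
\end{proof}

\begin{definition}
Let $\cE_+=\{r\in\cE:r'\ge0\mbox{ on }(a,b)\}$. The block polynomial $\omega$ is \emph{admissible} if
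$L\le0$ on $\cE_+$, and \emph{strictly admissible} if $L<0$ on $\cE_+\setminus\{0\}$.
A \emph{dual pair} for a feasible $\rho$ is a nonzero $(r,\tau)\in\cE\times[0,\infty)$ such that
\begin{equation}\label{eq:dual}
h^2(r'-\tau)\ge0\ \mbox{ on }[a,b],\qquad \int h^2(r'-\tau)\,d\rho=0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lm:convex}~
\begin{enumerate}[{\rm (a)}]
\item {\rm MOMopt} is feasible if and only if $\omega$ is admissible. In that case it has a
maximizer, and all maximizers have a common dual pair.
\item Among the block polynomials of degree $2k$, the admissible ones form a closed set and the
strictly admissible ones form an open set.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r_0=-1/(z-a)-1/(z-b)$ we have $h^2r_0'=(t-a)^2+(t-b)^2\ge(b-a)^2/2$. So
$\int h^2r_0'\,d\rho$ controls the mass of $\rho$. By weak compactness, the feasible set is compact,
and the convex cone of all functionals $r\mapsto\int h^2r'\,d\rho$ is closed. The dual of this cone is
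$\cE_+$. Thus $-L$ belongs to the cone if and only if $L\le0$ on $\cE_+$, and then the maximum $M$ is attained.

Next consider the convex cone in $\cE^*\times\bbR$ formed by the pairs
$\big(r\mapsto\int h^2r'\,d\rho,\ \int h^2\,d\rho-s\big)$ with $s\ge0$. The point $(-L,M)$ lies in
this cone but not in its interior. So some nonzero functional $(r,-\tau)$ is nonnegative on the cone and
vanishes at $(-L,M)$. The pair $(r,\tau)$ is a dual pair for every maximizer. This proves (a).

For (b), let $\omega^{(j)}\to\omega$. If $q_j\to q$, the corresponding functions \eqref{eq:hr}
converge uniformly on bounded real intervals. Feasible measures for the $\omega^{(j)}$ have bounded masses, and any weak limit
of them is feasible for $\omega$. This proves closedness. If no $\omega^{(j)}$ is strictly admissible, choose
numerators $q_j$ of norm one that witness this. A limit point of the $q_j$ shows that $\omega$ is not strictly admissible.
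\end{proof}

The case $k=1$ is elementary. Every $r\in\cE_+$ has nonpositive residues at $a$ and $b$, so $\omega=h$ is
strictly admissible. On $[a,b]$ we have $h^2\le\frac18(b-a)^2h^2r_0'$, with equality only at the
midpoint. So the unique maximizer is the measure $\rho=4(b-a)^{-2}\delta_{(a+b)/2}$, and $h^2\rho$ realizes $\omega$.
In the next two subsections we assume $k\ge2$.

\subsection{The maximizer of MOMopt}

The following lemma is the main step. Its proof rests on the fact that a dual pair supplies an
increasing function on the atoms.

\begin{lemma}\label{lm:exact}
Let $\rho$ be feasible and have a dual pair $(r,\tau)$. Put $u(z)=r(z)-\tau z$.
\begin{enumerate}[{\rm (a)}]
\item The measure $\nu=h^2\rho$ has finite support, say $\nu=\sum_iw_i\delta_{\theta_i}$, and it realizes $\omega$.
\item The function $r$ has poles at $a$ and $b$, and $\sum_iw_ir(\theta_i)=0$. For every $s\in\bbR$,
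\begin{equation}\label{eq:key}
(u(z)-s)\,(1-F_\nu(z))=-\tau z-s-\sum_i\frac{w_i\,(u(\theta_i)-s)}{(z-\theta_i)^2}.
\end{equation}
\item No other feasible measure has the dual pair $(r,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rational function $u$ is not constant, because $r(\infty)=0$ and $(r,\tau)\ne0$. By \eqref{eq:dual}
it is strictly increasing on $(a,b)$, and so is $r$. The support of $\rho$ lies in the finite
zero set of $h^2u'$. By Lemma~\ref{lm:res}(b), $\nu$ covers $\omega$. Let
$\theta_1<\cdots<\theta_\ell$ be its atoms, which lie in $(a,b)$. We have $\ell\ge2$, since $W_\nu$ has non-real
zeros. Write $F=F_\nu$, $u_i=u(\theta_i)$ and $r_i=r(\theta_i)$. Each $\theta_i$ is an interior
zero of the nonnegative function $u'$, so
\begin{equation}\label{eq:flat}
u'(\theta_i)=u''(\theta_i)=0 .
\end{equation}

\emph{Step 1: the identities in {\rm (b)}.} Let $N=u\,(1-F)$. The non-real poles of $u$ are cancelled,
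because $\psi$ divides $W_\nu$. If $\rho$ has no atom at $a$, then $F(a)=1$. If it has one, then $h^2u'$
vanishes at $a$, and $u$ has no pole there. In both cases $N$ is regular at $a$, and similarly at $b$.
By \eqref{eq:flat}, $N$ has zero residue at each $\theta_i$. Finally $N(z)+\tau z\to0$ at infinity. Hence
\begin{equation}\label{eq:N}
N(z)=-\tau z-\sum_i\frac{w_iu_i}{(z-\theta_i)^2},
\end{equation}
which implies \eqref{eq:key}. Take $s=u_i$ in \eqref{eq:key} and let $z\to\theta_i$. The left side tends to $0$ by
\eqref{eq:flat}, so
$$
r_i=\sum_{j\ne i}\frac{w_j(u_i-u_j)}{(\theta_i-\theta_j)^2}.
$$
Multiplying by $w_i$ and summing over $i$ gives $\sum_iw_ir_i=0$.

\emph{Step 2: the extreme real zeros.} The function $1-F$ has exactly one zero $a'<\theta_1$, and it is
simple. Using $F(a')=1$ and $u_i=r_i-\tau\theta_i$ in \eqref{eq:N}, we get
$$
N(a')=\tau\sum_i\frac{w_i}{\theta_i-a'}-\sum_i\frac{w_ir_i}{(\theta_i-a')^2}.
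$$
The $r_i$ increase strictly and have weighted mean zero, while the numbers $(\theta_i-a')^{-2}$ decrease
strictly. By Chebyshev's sum inequality the last sum is negative, so $N(a')>0$. Thus $u$ has a pole
at $a'$, which forces $a'=a$. In the same way the zero of $1-F$ to the right of $\theta_\ell$ is a pole of $u$ and equals $b$.
In particular, $\rho$ has no atom at $a$ or $b$.

\emph{Step 3: there are no further zeros.} Let $z_1,z_2$ be two zeros of $1-F$ that are either complex conjugates or
both real. We allow $z_1=z_2$ for a double real zero. Put
$$
x=\frac{z_1+z_2}2,\qquad \alpha_i=\frac{2w_i}{(z_1-\theta_i)^2(z_2-\theta_i)^2}>0 .
$$
Then $0=F[z_1,z_2]=\sum_i\alpha_i(\theta_i-x)$, so $x\in(a,b)$. By \eqref{eq:N},
\begin{equation}\label{eq:dd}
N[z_1,z_2]=-\tau-\sum_i\alpha_iu_i(\theta_i-x)
=-\tau-\sum_i\alpha_i\,(u_i-u(x))(\theta_i-x)<0 .
\end{equation}
The real zeros of $1-F$ other than $a$ and $b$ are even in number. The function $u$ is regular at them,
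so any two of them would give $N[z_1,z_2]=0$. By \eqref{eq:dd}, there are none.
If $\lambda$ is a non-real zero, then \eqref{eq:dd} with $z_1=\bar z_2=\lambda$ gives $N(\lambda)\ne0$. So the
multiplicity of $\lambda$ equals the order of the pole of $u$ at $\lambda$, which is at most the multiplicity
of $\lambda$ in $\psi$. Since $\psi$ divides $W_\nu$, we conclude that $W_\nu=\omega$.

\emph{Step 4: uniqueness.} If two feasible measures have the dual pair $(r,\tau)$, then so does their
average. By the preceding steps all three have exactly $k$ atoms, so they have the same support.
The identity $1-F=\omega/p^2$ then determines the weights.
\end{proof}

\subsection{Atoms outside the interval}

A covering measure may have atoms outside $[a,b]$, and then it does not directly give a feasible point of MOMopt.
We show that such atoms do not enlarge the set of possible blocks.

\begin{lemma}\label{lm:rigid}
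If $\omega$ is admissible but not strictly admissible, then exactly one measure covers $\omega$, and this
measure realizes $\omega$.
\end{lemma}

\begin{proof}
Choose $r\in\cE_+\setminus\{0\}$ with $L(r)=0$. By \eqref{eq:MOM-1}, $(r,0)$ is a dual pair for every
feasible measure. By Lemma~\ref{lm:exact}, there is only one feasible measure $\rho$, and
$\nu=h^2\rho=\sum_iw_i\delta_{\theta_i}$ realizes $\omega$. Write $r_i=r(\theta_i)$.

We claim that $r'>0$ on $\bbR\setminus[a,b]$. By reflection it suffices to consider $t>b$, where
$1-F_\nu(t)>0$. By \eqref{eq:key} with $s=0$ and Chebyshev's sum inequality,
$$
r(t)(1-F_\nu(t))=-\sum_i\frac{w_ir_i}{(t-\theta_i)^2}<0 .
$$
Now put $s=r(t)<0$. Evaluating \eqref{eq:key} and its derivative at $z=t$ gives
$$
\sum_i\frac{w_i(r_i-s)}{(t-\theta_i)^2}=-s,\qquad
r'(t)(1-F_\nu(t))=2\sum_i\frac{w_i(r_i-s)}{(t-\theta_i)^3}.
$$
Since $r$ increases on $(a,b)$ and has poles at both ends, $r(x)=s$ for some $x\in(a,b)$.
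For each $i$, the numbers $r_i-s$ and $(t-\theta_i)^{-1}-(t-x)^{-1}$ have the same sign. Hence
$$
r'(t)(1-F_\nu(t))\ge\frac2{t-x}\sum_i\frac{w_i(r_i-s)}{(t-\theta_i)^2}=\frac{-2s}{t-x}>0,
$$
as claimed.

Let $\mu$ cover $\omega$. The residues of $r$ at $a$ and $b$ are negative, so Lemma~\ref{lm:res}(a) gives
$\int r'\,d\mu\le0$. By the claim, $\mu$ is supported in $(a,b)$. Lemma~\ref{lm:res}(b) and the uniqueness of
$\rho$ now give $\mu=\nu$.
\end{proof}

\begin{lemma}\label{lm:outer}
Suppose that the zeros of $\psi$ have real parts in $(a,b)$ and that some measure $\mu$ covers $\omega$.
Then $\omega$ is admissible.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{\rm in}+\mu_{\rm out}$, where $\mu_{\rm in}$ is the restriction to $(a,b)$.
If $\mu_{\rm in}$ were zero, convexity would give $F_\mu\le1$ on $[a,b]$, contrary to
Lemma~\ref{lm:strip}. Let $I$ be the convex hull of the support of $\mu_{\rm in}$. Assume first that
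\begin{equation}\label{eq:extra}
F_\mu(a)<1,\qquad F_\mu(b)<1,\qquad F_{\mu_{\rm in}}>1\ \mbox{ on }I .
\end{equation}
For $0\le s\le1$ let $\mu_s=\mu_{\rm in}+s\mu_{\rm out}$. Then $F_{\mu_s}<1$ at $a$ and at $b$.
By Lemma~\ref{lm:strip}, the zeros of $1-F_{\mu_s}$ in the strip $a<\re z<b$ are constant in number and
never reach its boundary. They move continuously with $s$. None lies in $I$, and by convexity each
of the two components of $(a,b)\setminus I$ contains exactly one, which is simple. Let $\psi^{(s)}$ be the
monic polynomial formed from the non-real zeros in the strip. Then $\omega^{(s)}=h\psi^{(s)}$ is a
continuous path of block polynomials of a fixed degree, and $\mu_s$ covers $\omega^{(s)}$.

Consider the set of $s$ for which $\omega^{(s)}$ is admissible. It contains $0$ by Lemma~\ref{lm:res}(b),
and it is closed by Lemma~\ref{lm:convex}(b). The measure $\mu_s$ does not realize $\omega^{(s)}$, because
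$F_{\mu_s}(a)<1$. So by Lemma~\ref{lm:rigid}, $\omega^{(s)}$ is strictly admissible whenever it is admissible,
and the set is also open. Hence $\omega^{(1)}$ is admissible. By Lemmas~\ref{lm:convex}(a) and \ref{lm:exact},
it is realized by a measure supported in $(a,b)$. That measure covers $\omega$, since $\psi$ divides
$\psi^{(1)}$. By Lemma~\ref{lm:res}(b), $\omega$ is admissible.

In general, fix $0<\epsilon<1$. Let $\nu_\eta$ put the mass $\eta^2$ at each point of a uniform grid of
mesh $\eta$ on $I$, endpoints included. If $I$ is a point, take $\nu_\eta=0$. Otherwise $F_{\nu_\eta}\ge4$ on
$I$, and $\nu_\eta$ has mass $O(\eta)$. For small $\eta$, the measure
$\mu^\epsilon=(1-\epsilon)\mu+\nu_\eta$ satisfies \eqref{eq:extra}, and $\nu_\eta$ has mass less than
$\epsilon$. As $\epsilon\to0$, $F_{\mu^\epsilon}\to F_\mu$ locally uniformly off the real axis. By Hurwitz's
theorem, $\mu^\epsilon$ covers a block polynomial $h\psi^\epsilon$ with $\psi^\epsilon\to\psi$. These
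polynomials are admissible for small $\epsilon$ by the first case, and so is $\omega$ by Lemma~\ref{lm:convex}(b).
\end{proof}

\subsection{IQEP and MOMopt are equivalent}

\begin{theorem}[\bf Solution of IQEP for one block]\label{thm:main}
Let $\omega$ be a real monic polynomial of degree $2k$ with exactly two real zeros $a<b$, both simple.
The following statements are equivalent.
\begin{enumerate}[{\rm (1)}]
\item $\omega=\det Q$ for some {\rm QEP}~\eqref{eq:QEP} of order $k$.
\item The non-real zeros of $\omega$ have real parts in $(a,b)$, and they are among the eigenvalues of some
{\rm QEP}~\eqref{eq:QEP}, of any order, with $F(a)\le1$ and $F(b)\le1$.
\item {\rm MOMopt}~\eqref{eq:MOM} is feasible.
\item No real monic polynomial $q$ of degree $2k-1$ satisfies $q'\omega-q\omega'\ge0$ on $[a,b]$.
\end{enumerate}
If they hold, then {\rm MOMopt} has a unique maximizer. It has the form
$\rho=\sum_{i=1}^k\rho_i\delta_{\theta_i}$, and
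$$
H=\diag(\theta_1,\dots,\theta_k),\qquad g=\big[\,|h(\theta_i)|\sqrt{\rho_i}\,\big]_{i=1}^k
$$
solve {\rm IQEP}~\eqref{eq:IQEP}.
\end{theorem}

\begin{proof}
The case $k=1$ was treated after Lemma~\ref{lm:convex}, so let $k\ge2$. Under (1) there is no multiple
real eigenvalue, so all eigenvalues are secular and \eqref{eq:blocks} gives (2). Statement (4) says
that $\omega$ is admissible. So (2) implies (4) by Lemma~\ref{lm:outer}, and (4) is equivalent to (3) by
Lemma~\ref{lm:convex}(a). Under (3), the maximizers have a common dual pair. Lemma~\ref{lm:exact} then gives (1)
and the last assertion.
\end{proof}

\begin{corollary}[\bf Deflation]\label{cor:defl}
Take any {\rm QEP}~\eqref{eq:QEP}, any two real secular eigenvalues $a<b$, and any $k-1$ of its
conjugate pairs of non-real eigenvalues with real parts in $(a,b)$. These $2k$ numbers are the entire
spectrum of a {\rm QEP}~\eqref{eq:QEP} of order $k$.
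\end{corollary}

\begin{remark}
The polynomial $q'\omega-q\omega'$ is linear in $q$. By the Markov--Luk\'acs theorem, it is nonnegative on
$[a,b]$ if and only if it equals $\Sigma_0-h\Sigma_1$, where $\Sigma_0$ and $\Sigma_1$ are sums of squares of degrees
at most $4k-2$ and $4k-4$. So (4) is the infeasibility of a semidefinite program with matrices of orders $2k$ and
$2k-1$. For $k=2$, Theorems~\ref{thm:lens} and \ref{thm:sharp} show that it is the $150^\circ$ condition.
\hfill$\Box$
\end{remark}

\subsection{Several blocks}

\begin{theorem}\label{thm:blocks}
Let $J\ge2$, and let $\omega_1,\dots,\omega_J$ be block polynomials.
\begin{enumerate}[{\rm (1)}]
\item If they are the blocks of some $W_\mu$, then each of them is strictly admissible.
\item Conversely, if each of them is strictly admissible, then there is a $\Delta>0$ such that
$\prod_i\omega_i(z-t_i)$ is realized by a measure whenever the real numbers $t_i$ are at least $\Delta$ apart.
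\end{enumerate}
\end{theorem}

\begin{proof}
Blocks of degree $2$ are strictly admissible. A block of higher degree is covered by $\mu$ but not realized
by it, so (1) follows from Lemmas~\ref{lm:outer} and \ref{lm:rigid}.

For (2), let $\nu(\omega)=h^2\rho$, where $\rho$ is the maximizer in Theorem~\ref{thm:main}. We first show
that the atoms and weights of $\nu(\omega)$ are continuous on the set of strictly admissible $\omega$.
Let $\omega^{(j)}\to\omega$ in this set. Along a subsequence, the maximizers converge weakly to a feasible $\rho$,
and their dual pairs, scaled to norm one, converge to a dual pair $(r,\tau)$ for $\rho$.
If $\tau=0$, then $r\in\cE_+\setminus\{0\}$ and $L(r)=0$, which is excluded. So $\tau>0$. For every feasible $\tilde\rho$,
$$
\tau\int h^2\,d\tilde\rho\le-L(r)=\tau\int h^2\,d\rho,
$$
and hence $\rho$ is the maximizer. Thus $\nu(\omega^{(j)})\to\nu(\omega)$ weakly. All these measures have
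exactly $k$ atoms, so the atoms and weights converge.

For each $i$ choose a closed ball of strictly admissible polynomials centered at $\omega_i$, and let
$\mathcal B$ be the product of the balls. Choose $R$ so that all their zeros lie in $|z|<R-1$.
For $\tilde\omega=(\tilde\omega_1,\dots,\tilde\omega_J)\in\mathcal B$, let $\mu$ be the sum of the measures
$\nu(\tilde\omega_i)$ translated by $t_i$. Let $\tilde p_i$ be the monic polynomial whose zeros are the atoms of
$\nu(\tilde\omega_i)$. For large $\Delta$, the function
$$
\tilde p_i(z)^2\,\big(1-F_\mu(z+t_i)\big)=\tilde\omega_i(z)+O(\Delta^{-2})
$$
is analytic on $|z|\le R$, and the error term is uniform there and on $\mathcal B$. By Rouch\'e's theorem, its
zeros in this disk define a real monic polynomial $\Phi_i(\tilde\omega)$ of the same degree as $\omega_i$. The map
$\Phi=(\Phi_i)$ is continuous and tends uniformly to the identity as $\Delta\to\infty$. So for large $\Delta$,
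$\tilde\omega\mapsto(\omega_1,\dots,\omega_J)+\tilde\omega-\Phi(\tilde\omega)$ maps $\mathcal B$ into itself.
By Brouwer's theorem it has a fixed point, at which $\Phi_i(\tilde\omega)=\omega_i$ for all $i$. The
corresponding $W_\mu$ is divisible by $\prod_i\omega_i(z-t_i)$ and has the same degree.
\end{proof}

\section{Examples -- sharpness of the results}\label{sec:ex}

\begin{example}
For $H=\diag(-1,1)$ and $g=[\sqrt2,\sqrt2\,]^{\T}$ we have $\det Q(z)=z^4-6z^2-3$. The eigenvalues are
$\pm(2\sqrt3+3)^{1/2}$ and $\pm\ti(2\sqrt3-3)^{1/2}$. The ratio of their moduli is
$2-\sqrt3=\tan15^\circ$, so the angle is exactly $150^\circ$.
\end{example}

\begin{example}
The spectrum reported in \cite[Example 3.1]{zbl} has the three blocks
$$
\{0.8333,\ 1.6493\},\qquad\{2.0000,\ 2.9916\pm0.2369\,\ti,\ 3.8786\},\qquad\{4.8236,\ 5.1196\}.
$$
The non-real pair sees $[2.0000,3.8786]$ at about $151.6^\circ$, which is close to the bound.
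The Rayleigh--Ritz projection in the same example has the eigenvalue $1.8124+0.4172\,\ti$. At this point the two
sides of the inequality \eqref{eq:lens} for $\cL_1(0.8333,5.1196)$ are about $3.064$ and $3.097$. So the
numerical range of $Q$ is not contained even in the lens over the whole spectrum.
\end{example}

\begin{example}\label{ex:lattice}
Let $H=\diag(1,2,\dots,n)$ and $w_i=(\cosh s/\pi)^2$ for a fixed $s>0$. If the integer $j$ is far from $1$ and
from $n$, then $F(j+z)$ is close to $\cosh^2s/\sin^2\pi z$, locally uniformly in $z$. By Rouch\'e's theorem,
for all but $o(n)$ values of $j$ there are eigenvalues at $j+\frac12\pm\ti s/\pi+o(1)$. Hence
$$
\liminf_{n\to\infty}\frac{\sum_j(\im\lambda_j)^2}{\|g\|^2}\ge\frac{2s^2}{\cosh^2s},
$$
and the right side exceeds $0.878$ for $s=1.2$.
\end{example}

\begin{example}
The separation in Theorem~\ref{thm:blocks}(2) is needed. Let $\omega_y=(z^2-1)(z^2+y^2)$ and $y_0=2-\sqrt3$.
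For $0<y<y_0$, $\omega_y$ has two realizations, so it is strictly admissible by Theorem~\ref{thm:main} and
Lemma~\ref{lm:rigid}. For $y=y_0$ it is not, because $r=-z/\omega_{y_0}$ has $L(r)=0$ and
$r'=(\sqrt3z^2-y_0)^2/\omega_{y_0}^2$.

Suppose $\omega_y(z)(z-2)(z-3)$ were realized for values of $y$ tending to $y_0$. The three atoms would lie in $[-1,3]$, and
$F(-1)=1$ would give $w_i\le16$. A limit would then solve IQEP for $y=y_0$. Its real eigenvalues are simple and hence secular,
which contradicts Theorem~\ref{thm:blocks}(1).
\end{example}

\section{Application to the Lanczos algorithm}\label{sec:app}

After $j$ Lanczos steps on $H$ with starting vector $g$, the algorithm of \cite{zbl} solves
\begin{equation}\label{eq:rQEP}
(T_j-\lambda I)^2w=\|g\|^2e_1e_1^{\T}w,
\end{equation}
where $T_j$ is the Lanczos tridiagonal matrix. Let $\lambda_*$ and $\lambda^*$ be the smallest and
largest real eigenvalues of QEP~\eqref{eq:QEP}.

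\begin{corollary}
All eigenvalues of {\rm QEP}~\eqref{eq:QEP}, and those of \eqref{eq:rQEP} at every step, lie in
$\cL_1(\lambda_*,\lambda^*)$. In particular they satisfy $\re\lambda-\lambda_*\ge\sqrt3\,|\im\lambda|$.
At every step the squares of their imaginary parts sum to at most $\|g\|^2$.
\end{corollary}

\begin{proof}
Let $t$ be $\lambda_*$ or $\lambda^*$. Then $t\notin[\theta_1,\theta_\ell]$ and $F_\mu(t)\le1$. The measure
$\nu$ of \eqref{eq:rQEP} is the $j$-point Gauss rule for $\mu$. The even derivatives of
$\theta\mapsto(t-\theta)^{-2}$ are positive on $[\theta_1,\theta_\ell]$, so the remainder formula gives $F_\nu(t)\le1$.
The atoms of $\nu$ lie in $[\theta_1,\theta_\ell]$, and all eigenvalues of \eqref{eq:rQEP} are secular.
Thus all blocks of $W_\mu$ and $W_\nu$ lie over $[\lambda_*,\lambda^*]$. Now apply
Theorems~\ref{thm:lens} and \ref{thm:sum}.
\end{proof}

Problems with a single block are common when $H$ has a dense spectrum. In the test problems of
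\cite[Example 5.1]{zbl}, there are $1000$ atoms with gaps of at most $\pi/2$, and $w_i=1/0.19$. So $F>1$ on
$[\theta_1,\theta_\ell]$, and $1998$ of the $2000$ eigenvalues are non-real.
These spectra belong to the class characterized by Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}

The reality of the leftmost eigenvalue of QEP~\eqref{eq:QEP} is one consequence of a restriction on the whole spectrum.
The secular eigenvalues split into blocks, each confined to a $30^\circ$ lens. Each block is itself a spectrum and
remains one when conjugate pairs are deleted. The possible blocks are exactly those for which
MOMopt is feasible, and its maximizer constructs the corresponding problem.

Two questions remain open. One is to decide IQEP for several blocks at prescribed nearby positions. The other is
the best constant in Theorem~\ref{thm:sum}, which by Example~\ref{ex:lattice} lies between $0.878$ and $1$.

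\end{document}
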